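# Conditional distributions as generalized functions: optimal rates in norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines how well a conditional distribution, viewed as a generalized function on the unit cube, can be estimated in norm. The data are a random sample, the response is bounded, and the $d$ conditioning variables have continuous marginals but are otherwise unrestricted. For any norm given by test functions supported in a fixed compact part of the cube, the minimax risk equals, up to constants, the sum of two terms. One is the risk of a density estimation problem, and the other is a modulus of continuity of the test functions at $n^{-1/2}$. For $d\ge2$ this gives exact rates, logarithms included, for Besov balls of test functions. In the Sobolev space $H^{-s}$ the root-n rate is attainable if and only if $s>(d+1)/2$, although $s>d/2$ suffices for an arbitrary generalized density. The critical norm is that of the energy distance, in which the optimal rate, even for a copula, is $\sqrt{\log n/n}$. Among the norms considered, a strongest root-n norm exists only when $d=1$.

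## 1 Introduction

A conditional distribution need not be defined at a given point, but it can always be averaged against a test function. Let $X\in R^d$ have continuous marginal distribution functions $F_1,\dots,F_d$. Put $U=(F_1(X_1),\dots,F_d(X_d))$ and $W=(0,1)^d$. For a response $Y$ define a generalized function $m=m_P$ by

$$
(m,\psi)=E[Y\psi(U)]. \tag{1}
$$

When $Y$ is the indicator that an outcome does not exceed $y$, integration by parts shows that (1) is the functional $F_{y|x}$ of Zinde-Walsh (2013). For general $Y$ it is the conditional mean weighted by the copula measure of $X$. For $Y\equiv1$ it is the copula measure itself.

Zinde-Walsh (2013) states root-n limit theorems for kernel estimators of both the generalized density and the conditional functionals, with singular distributions allowed. These theorems concern finitely many smooth test functions at a time, and that paper points out that they carry no guarantee in norm.

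In which norms can the root-n rate be kept?

For the density there is a familiar sufficient condition: the empirical measure of any distribution converges at this rate in $H^{-s}$ when $s>d/2$. The following example indicates why conditioning is different. Throughout, $\eta\in(0,1/4]$ is fixed and $W_\eta=[\eta,1-\eta]^d$. The function $\tau$ on $[0,1]$ vanishes at $0$ and $1$, equals $1$ on $[\eta/2,1-\eta/2]$, and is linear on the two remaining intervals.

**Example.** *Let $d\ge2$, $Y\equiv1$ and $0\le t\le\eta/8$. Under $P_t$, with probability $1/2$, $X=(V,\dots,V)$ with $V$ uniform on $(0,1)$. Otherwise the coordinates of $X$ are independent, the first has distribution function $x+2t\tau(x)$, and the others are uniform.*

*The Kullback–Leibler divergence between $P_t$ and $P_{t'}$ is $O((t-t')^2)$, so $t$ cannot be located more accurately than $n^{-1/2}$. Here $F_1(x)=x+t\tau(x)$. On $W_\eta$ the functional $m_t$ is therefore one half of Lebesgue measure plus one half of the law of $(V+t,V,\dots,V)$. Thus the data show exactly where the singular component lies in $R^d$, but its position in $W$ remains uncertain by $n^{-1/2}$.*

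The main result is that such translations account for the whole additional cost of conditioning. It holds under the following assumptions.

**Assumption 1 (distributions).** *The data are $n\ge3$ independent draws from $P\in\mathcal P$, the class of all laws of $(X,Y)$ with $0\le Y\le1$ and continuous $F_1,\dots,F_d$.*

**Assumption 2 (test functions).** *$\Psi$ is a countable class of bounded Borel functions on $R^d$ that vanish outside $W_\eta$.*

The loss is measured by $\|\mu\|_\Psi=\sup_{\psi\in\Psi}|(\mu,\psi)|$, and the word norm will include such seminorms. Countability serves only for measurability. An uncountable class of continuous, compactly supported functions is replaced by a countable uniformly dense subset, which leaves the norm of every finite measure unchanged.

The closest earlier work is on the empirical copula. Fermanian, Radulović and Wegkamp (2004) and Berghaus, Bücher and Volgushev (2017) prove limit theorems under differentiability of the copula. Radulović, Wegkamp and Zhao (2017) index the process by a class of functions and assume smoothness either of the functions or of the copula. Póczos, Ghahramani and Schneider (2012) give upper bounds for kernel distances computed from ranks. These are sufficient conditions for particular estimators. For $d=1$, root-n convergence of the integrated conditional mean goes back to Bhattacharya (1974). Pointwise kernel regression with singular regressors is treated by Schafgans and Zinde-Walsh (2026).

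Minimax rates in dual norms are known for density estimation; see Uppal, Singh and Póczos (2019), Liang (2021) and Niles-Weed and Berthet (2022). The term $n^{-s/d}$ below and its lower bound construction come from that literature. There the argument of the test function is observed, so the effect in the Example does not arise. Matching bounds for (1), or for unrestricted copulas in these norms, do not appear to have been given.

Section 2 gives the risk for an arbitrary class $\Psi$. Section 3 evaluates it for Sobolev and Besov balls. Section 4 studies one kernel estimator for all test functions at once and decides when a strongest root-n norm exists. The lower bounds apply to all estimators, and none of the limit theorems in Zinde-Walsh (2013) is used.

## 2 The cost of conditioning in an arbitrary norm

An estimator is any measurable, possibly randomized, family of values $(\hat m,\psi)$, $\psi\in\Psi$. Let $\mathcal M$ be the class of probability measures on $R^d$ whose one-dimensional marginals have densities at most $1$. For $d\ge2$ its members may be singular. Define

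$$
R_n(\Psi)=\inf_{\hat m}\sup_{P\in\mathcal P}E\|\hat m-m_P\|_\Psi,\qquad
D_n(\Psi)=\inf_{\hat\nu}\sup_{\nu\in\mathcal M}E\|\hat\nu-\nu\|_\Psi ,
$$

where $\hat\nu$ is based on $n$ independent draws from $\nu$. Thus $D_n$ is the risk for a generalized density, with no conditioning involved.

Write $|t|$ for the maximum norm and $|t|_2$ for the Euclidean norm, and set

$$
\|g\|_*=\sup_{\nu\in\mathcal M}\int|g|\,d\nu,\qquad
\omega(\psi,h)=\sup_{|t|\le h}\|\psi(\cdot+t)-\psi\|_*,\qquad
\omega(\Psi,h)=\sup_{\psi\in\Psi}\omega(\psi,h).
$$

Suprema of the type $\|\cdot\|_*$ are familiar from marginal problems (Kellerer, 1984). Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$, $\eta$ and, where these occur, a fixed kernel and the indices $s,p,q$.

The norm $\|\cdot\|_*$ is translation invariant, so

$$
\omega(\psi,\lambda h)\le(1+\lambda)\,\omega(\psi,h),\qquad\lambda>0. \tag{2}
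$$

If a measure $\mu\ge0$ has bounded support, mass at most $L$ and marginal densities at most $L$, then

$$
\int|g|\,d\mu\le L\|g\|_*. \tag{3}
$$

Indeed, $\mu/L$ becomes an element of $\mathcal M$ when its missing mass is spread uniformly over a remote cube $(a,a+1)^d$.

Fix an even, infinitely differentiable probability density $K$ supported in $[-1,1]^d$, and let $K_h=h^{-d}K(\cdot/h)$. Since $\int K_h=1$ and $\int\nabla K_h=0$,

$$
\|\psi*K_h-\psi\|_*\le\omega(\psi,h),\qquad
\|\nabla(\psi*K_h)\|_*\le C\,\omega(\psi,h)/h. \tag{4}
$$

Although $\omega$ is defined by constant translations, it controls every small displacement that keeps the marginal densities bounded.

**Lemma.** *Let $V,V'$ be bounded random vectors with marginal densities at most $L$, where $L\ge1$, and let $|V-V'|\le h$ almost surely. Then for every bounded Borel $\psi$,*

$$
E|\psi(V)-\psi(V')|\le CL\,\omega(\psi,h).
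$$

Proof. Average the inequality $|\psi(V)-\psi(V')|\le|\psi(z)-\psi(V)|+|\psi(z)-\psi(V')|$ over the cube $|z-V|\le h$. This cube lies inside the cube $|z-V'|\le2h$, so

$$
|\psi(V)-\psi(V')|\le(2h)^{-d}\Big[\int_{|t|\le h}|\psi(V+t)-\psi(V)|\,dt+\int_{|t|\le2h}|\psi(V'+t)-\psi(V')|\,dt\Big].
$$

Take expectations and use (3) and (2). $\blacksquare$

**Theorem 1.** *Under Assumptions 1 and 2, for every $d\ge1$,*

$$
R_n(\Psi)\asymp D_n(\Psi)+\omega(\Psi,n^{-1/2}),
$$

*with constants that depend only on $d$ and $\eta$. The upper bound also holds if the test functions are only required to vanish outside $[-1,2]^d$.*

Proof. See Appendix.

For a single test function the density term can be dropped.

**Corollary 1.** *Under Assumption 1, for every bounded Borel $\psi$ that vanishes outside $W_\eta$,*

$$
R_n(\{\psi\})\asymp\omega(\psi,n^{-1/2}).
$$

Proof. Let $h=n^{-1/2}$ and $\psi_1=\psi*K_h$. Integrate $\nabla\psi_1$ along a line with direction $(1,\dots,1)$. By (3) and (4),

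$$
\sup|\psi_1|\le C\|\nabla\psi_1\|_*\le C\sqrt n\,\omega(\psi,h).
$$

The sample mean of $\psi_1$ therefore estimates $(\nu,\psi)$ with standard deviation at most $C\omega(\psi,h)$. Its bias is at most $\omega(\psi,h)$ by (4). Hence $D_n(\{\psi\})\le C\omega(\psi,h)$, and Theorem 1 applies. $\blacksquare$

Expressing a minimax risk by a modulus at $n^{-1/2}$ follows Donoho and Liu (1991). Their general attainability theorem concerns linear functionals, whereas (1) is nonlinear in $P$.

## 3 Optimal rates in Sobolev and Besov spaces of generalized functions

For $s>0$ and $1\le p,q\le\infty$, let $\Psi^s_{pq}$ consist of the infinitely differentiable, compactly supported functions in the unit ball of the Besov space $B^s_{pq}(R^d)$. The choice $p=q=2$ gives the norm of $H^{-s}$. Put

$$
\sigma=s-\frac{d-1}{p},\qquad s^*=\max\Big\{\frac d2,\ 1+\frac{d-1}{p}\Big\}.
$$

**Theorem 2.** *Let $d\ge2$ and let Assumption 1 hold. If $\sigma\le0$, then $R_n(\Psi^s_{pq})$ is bounded away from zero. If $\sigma>0$, then*

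$$
R_n(\Psi^s_{pq})\asymp
\begin{cases}
n^{-1/2}, & s>s^*,\\[2pt]
n^{-1/2}(\log n)^{1-1/q}, & s=s^*,\\[2pt]
n^{-\min\{s/d,\ \sigma/2\}}, & s<s^*.
\end{cases}
$$

*The same conclusions hold if the test functions must vanish outside $W_\eta$, or if it is known that $Y\equiv1$, or both.*

Proof. See Appendix.

The index $\sigma$ is the smoothness that a test function retains on a line. Uniform marginals allow mass to concentrate on a line, and the Example moves that line by $n^{-1/2}$. This is the origin of the exponent $\sigma/2$.

Recall that the energy distance between probability measures is

$$
\mathcal E(\mu,\nu)=-\iint|u-v|_2\,d(\mu-\nu)(u)\,d(\mu-\nu)(v).
$$

The empirical measure $\nu_n$ of any distribution $\nu$ on the cube satisfies $E\,\mathcal E(\nu_n,\nu)\le\sqrt d/n$.

**Corollary 2.** *Let $d\ge2$ and let Assumption 1 hold.*

*(a) The minimax risk in $H^{-s}$, $s>0$, is $O(n^{-1/2})$ if and only if $s>(d+1)/2$. For $(d-1)/2<s<(d+1)/2$ it is of order $n^{-(2s-d+1)/4}$.*

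*(b) The minimax risk for estimating the copula of $X$ under the loss $\mathcal E^{1/2}$ is of order $\sqrt{\log n/n}$.*

*(c) Let $0<s\le(d+1)/2$ and take any sequence of estimators. For almost every $t$ in the Example, $\sqrt n\,\|\hat m-m_t\|_{H^{-s}}$ is not bounded in probability under the fixed distribution $P_t$.*

Proof. Part (a) is Theorem 2 with $p=q=2$.

For (b), let $\chi$ be the Fourier transform of $\mu-\nu$. Then $\mathcal E(\mu,\nu)$ is a constant multiple of $\int|\chi(\xi)|^2|\xi|_2^{-d-1}d\xi$ (Székely and Rizzo, 2013). For probability measures on the cube and $|\xi|_2\le1$, testing against a smooth cutoff times $e^{i\xi\cdot u}-1$ gives $|\chi(\xi)|\le C|\xi|_2\|\mu-\nu\|_{H^{-(d+1)/2}}$. Hence $\mathcal E^{1/2}$ is equivalent to the $H^{-(d+1)/2}$ distance on such measures. The copulas form a compact set for this distance. Any estimator can therefore be replaced by the nearest element of a finite $n^{-1}$-net of copulas, which at most doubles its loss and adds $n^{-1}$. Now apply Theorem 2 with $Y\equiv1$.

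For (c), choose $h=cn^{-1/2}$ so that $P_t^n$ and $P_{t+h}^n$ are within $1/2$ in total variation. By inequality (7) of the Appendix, $\|m_t-m_{t+h}\|_{H^{-s}}\ge2r_n$ uniformly in $t$, where $\sqrt n\,r_n\to\infty$. Thus $\gamma_n(t)=P_t^n(\|\hat m-m_t\|_{H^{-s}}<r_n)$ satisfies

$$
\gamma_n(t)+\gamma_n(t+h)\le3/2 .
$$

Root-n convergence at $t$ implies $\gamma_n(t)\to1$. Let $A$ be the set where $\gamma_n\to1$. Integrating the display over $A\cap(A-h)$ and letting $n\to\infty$ gives $2|A|\le\frac32|A|$, so $A$ is a null set. $\blacksquare$

## 4 A kernel estimator for all test functions, and the strongest root-n norm

Let $\hat U_i$ be the vector of coordinatewise ranks of the $i$-th observation of $X$, divided by $n$. Define

$$
(\hat m,\psi)=\frac1n\sum_{i=1}^nY_i\,(\psi*K_{h_n}*K_{h_n})(\hat U_i),\qquad
h_n=\begin{cases}n^{-1/2},&d=1,\\ (\log n/n)^{1/2},&d=2,\\ n^{-1/d},&d\ge3.\end{cases} \tag{5}
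$$

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For every $P\in\mathcal P$ there is a random variable $\xi_n$ with $E\xi_n\le C$ such that the estimator (5) satisfies*

$$
|(\hat m-m,\psi)|\le\xi_n\,\omega(\psi,h_n)
$$

*simultaneously for all bounded Borel $\psi$ that vanish outside $W$.*

*(b) For the class $\Psi_{\rm Lip}$ of 1-Lipschitz functions that vanish outside $W_\eta$, $R_n(\Psi_{\rm Lip})\asymp h_n$.*

Proof. See Appendix.

The sequence $h_n$ is the optimal matching rate, found for $d=2$ by Ajtai, Komlós and Tusnády (1984). The proof borrows the linearization and the Lipschitz truncation used for matching by Ambrosio, Stra and Trevisan (2019). The additional step in (a) is a bound on the transporting vector field over every coordinate hyperplane. Part (b) is a version of the usual Wasserstein rate and is included to show that (a) is sharp.

**Remark.** Theorem 3, Corollary 1 and (2) give the largest possible price of uniformity. Over classes that satisfy Assumption 2 and have $0<\omega(\Psi,1)<\infty$,

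$$
\sup_\Psi\ \frac{R_n(\Psi)}{\sup_{\psi\in\Psi}R_n(\{\psi\})}\asymp
\begin{cases}1,&d=1,\\ \sqrt{\log n},&d=2,\\ n^{1/2-1/d},&d\ge3.\end{cases}
$$

In particular, for $d=1$ the single estimator (5) is minimax up to a constant in all these norms. For $d=2$ it loses at most a factor of order $\sqrt{\log n}$ in any of them.

Call a class that satisfies Assumption 2 *parametric* if $R_n(\Psi)=O(n^{-1/2})$. Say that $\Psi_0$ *dominates* $\Psi$ if, for some finite $L$, $\|m_P-m_{P'}\|_\Psi\le L\|m_P-m_{P'}\|_{\Psi_0}$ for all $P,P'\in\mathcal P$.

**Corollary 3.** *For $d=1$, a class satisfying Assumption 2 is parametric if and only if the essential total variations of its members are uniformly bounded. The indicators of subintervals of $W_\eta$ with rational endpoints form a parametric class that dominates all parametric classes. For $d\ge2$, no parametric class dominates all parametric classes.*

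Proof. For $d=1$, Theorems 1 and 3 give $R_n(\Psi)\asymp\omega(\Psi,n^{-1/2})$. For $h\le\eta$, $\omega(\psi,h)$ is the ordinary $L_1$ modulus of continuity. So $\omega(\psi,h)/h$ is bounded by the essential variation of $\psi$ and tends to it as $h\to0$. This proves the criterion. Each $m_P$ is absolutely continuous when $d=1$, and domination follows by integration by parts.

Let $d\ge2$ and suppose that a parametric $\Psi_0$ dominates all parametric classes. By Corollary 1 it dominates each single Lipschitz function that vanishes outside $W_\eta$. These functions form a Banach space, so by the uniform boundedness principle $\Psi_0$ dominates $\Psi_{\rm Lip}$. The lower bound in Theorem 3(b) uses only lower bounds on distances between functionals $m_P$. It therefore applies to $\Psi_0$ up to a constant factor. This is a contradiction, since $\sqrt n\,h_n\to\infty$. $\blacksquare$

## 5 Conclusion and further questions

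Generalized densities and conditional distributions have the same rate in the weak topology, but they differ in norm. For bounded responses and test functions supported away from the boundary, the difference is a translation modulus at $n^{-1/2}$. On the Sobolev scale with $d\ge2$, it moves the root-n threshold from $d/2$ to $(d+1)/2$.

Ranks are more accurate near the boundary of the cube. A version of Theorem 1 for arbitrary test functions on all of $W$ should therefore involve a weighted modulus. That extension is left open, as are upper bounds for unbounded responses and dependent data.

## 6 Appendix

Le Cam's two-point bound is used in the following form (Tsybakov, 2009, Chapter 2). If the Kullback–Leibler divergence of $P$ from $P'$ is at most $1/(2n)$, then $P^n$ and $P'^n$ are within $1/2$ in total variation. Every estimator then has risk at least $\frac14\|m_P-m_{P'}\|_\Psi$ under one of the two. The Dvoretzky–Kiefer–Wolfowitz inequality is used in the form $E\sup|\hat F-F|^2\le C/n$ for an empirical distribution function $\hat F$.

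**Proof of Theorem 1.**

Write $\omega_n=\omega(\Psi,n^{-1/2})$.

*Step 1: $R_n\ge c\,\omega_n$.* Let $h=\eta/(8\sqrt{dn})$, and fix $\psi\in\Psi$, $\nu\in\mathcal M$ and $|t|\le h$. Put $g=\psi(\cdot+t)-\psi$. One of the sets $\{g>0\}$ and $\{g<0\}$ carries at least half of $\int|g|\,d\nu$. Let $\nu_0$ be one half of the restriction of $\nu$ to that set. It is supported in $W_{\eta/2}$ and has mass $a\le1/2$. Its marginal distribution functions $G_k$ have densities at most $1/2$.

For $v\in\{0,t\}$ define a law $Q_v$ as follows. The measure $Q_v(X\in\cdot\,,Y=1)$ is $\nu_0$. With the remaining probability $1-a$, $Y=0$ and the coordinates of $X$ are independent, with distribution functions

$$
H_{k,v}(x)=\frac{x+v_k\tau(x)-G_k(x)}{1-a},\qquad0\le x\le1 .
$$

These have positive densities because $|v_k\tau'|\le1/4$. The density of $H_{k,0}$ is at least $1/2$ and differs from that of $H_{k,t}$ by at most $4h/\eta$. Bounding each coordinate's divergence by its $\chi^2$ divergence shows that the divergence of $Q_t$ from $Q_0$ is at most $32dh^2/\eta^2=1/(2n)$.

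Under $Q_v$ the marginals are $F_k(x)=x+v_k\tau(x)$, so $U=X+v$ whenever $Y=1$. Hence

$$
|(m_{Q_t}-m_{Q_0},\psi)|=\Big|\int g\,d\nu_0\Big|\ge\frac14\int|g|\,d\nu .
$$

The two-point bound gives $R_n\ge\omega(\Psi,h)/16$, and (2) completes the step.

From now on assume $\omega_n<\infty$, since otherwise there is nothing more to prove. Let $M=\sup_\Psi\|\psi\|_*$. A translation of length $4$ moves the support of $\psi$ off itself, so

$$
M\le\omega(\Psi,4)\le C\sqrt n\,\omega_n .
$$

All target values lie in $[-M,M]$, and all estimates will be truncated to this interval. Events of probability $O(n^{-1/2})$ then contribute at most $C\omega_n$ to the risk. The zero estimator deals with bounded $n$, so $n$ may be taken large.

*Step 2: $R_n\le4D_n+C\omega_n$.* This step uses only that the test functions vanish outside $[-1,2]^d$.

Let $b=\lfloor\sqrt{n/2}\rfloor$ and set aside $b^2$ observations, with marginal empirical distribution functions $\hat F_k$. In each coordinate, cut the line into $b$ intervals at their order statistics of ranks $b,2b,\dots,(b-1)b$. By the distribution of uniform spacings, a given interval has $F_k$-mass above $2/b$ with probability at most

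$$
P\big(\mathrm{Bin}(b^2,2/b)\le b\big)\le e^{-b/4}.
$$

Thus, outside an event of probability at most $dbe^{-b/4}$, all these masses are at most $2/b$. Condition on a set-aside block for which this holds.

For a new observation, draw $U'_k$ uniformly from $((l-1)/b,\,l/b)$ when $X_k$ falls in the $l$-th interval. The marginal densities of $U'$ are at most $2$, and

$$
|U'-U|\le\Delta:=b^{-1}+\max_k\sup|\hat F_k-F_k| .
$$

Define $(m',\psi)=E[Y\psi(U')]$, conditionally on the block. The Lemma and (2) give

$$
\|m'-m\|_\Psi\le C(1+\sqrt n\,\Delta)\,\omega_n,
$$

and $E\Delta\le Cn^{-1/2}$.

Now generate $n$ points independently by the following rule. With probability $1/4$ take an unused observation, and then with probability $Y$ report its $U'$. In all other cases report a uniform point of $(3,4)^d$. With an unlimited supply of observations, this is a random sample from some $\nu\in\mathcal M$ with $(\nu,\psi)=(m',\psi)/4$ for all $\psi\in\Psi$.

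More than $n/2$ observations are needed with probability at most $e^{-n/8}$, and in that case return zero. Otherwise apply a nearly minimax estimator $\hat\nu$ and return $4\hat\nu$. This proves the bound.

*Step 3: $D_n\le4R_n+C\omega_n$.* Suppose that a sample from $\nu\in\mathcal M$ is given. The functions

$$
G_k(x)=\nu\{z\in W:z_k\le x\},\qquad0\le x\le1,
$$

are nondecreasing, 1-Lipschitz and zero at $0$. Compute their empirical versions from $\lfloor n/2\rfloor$ observations. Let $\hat G_k$ be the nearest elements of a finite $n^{-1/2}$-net of the class of such functions. Then $\Delta=\max_k\sup|\hat G_k-G_k|$ satisfies $E\Delta\le Cn^{-1/2}$.

Conditionally on these observations, generate pairs $(X,Y)$ as follows. With probability $1/4$ take an unused observation $Z$, and report $(Z,1)$ if $Z\in W$. In all other cases report $Y=0$ and independent coordinates with distribution functions

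$$
H_k(x)=\frac{x-\hat G_k(x)/4}{1-\hat G_k(1)/4}.
$$

The resulting law $P$ belongs to $\mathcal P$ and has marginals $F_k=G_k/4+(1-G_k(1)/4)H_k$. Their densities are at most $2$, and $|F_k(x)-x|\le\Delta/2$ on $[0,1]$. Also $E[Y\psi(X)]=(\nu,\psi)/4$. The Lemma, applied to $X$ and $U$, gives

$$
\|4m_P-\nu\|_\Psi\le C(1+\sqrt n\,\Delta)\,\omega_n .
$$

Generate $n$ pairs, treating a shortage of observations as in Step 2, and return four times a nearly minimax estimator of $m_P$. This proves the bound.

Steps 1 and 3 give $D_n+\omega_n\le CR_n$, and Step 2 gives the converse. $\blacksquare$

**Proof of Theorem 2.**

The following standard facts are used (Meyer, 1992; Bergh and Löfström, 1976). Fix an integer $r>s+1$ and an orthogonal tensor basis of compactly supported $C^r$ wavelets $\varphi_{j\lambda}$, $j\ge0$, with the scaling functions included at level $0$. Normalize by $\int\varphi_{j\lambda}^2=2^{-jd}$, so that the wavelets are uniformly bounded.

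(i) Write $\psi=\sum_j\psi_j$ with $\psi_j=\sum_\lambda c_{j\lambda}\varphi_{j\lambda}$, and put $\beta_j=2^{j(s-d/p)}\|c_{j\cdot}\|_{\ell_p}$. Then $\|\psi\|_{B^s_{pq}}\asymp\|\beta\|_{\ell_q}$.

(ii) If arbitrary functions $g_j$ satisfy $\|\partial^\alpha g_j\|_{L_p}\le\beta_j2^{j(l-s)}$ for all derivatives of order $l=0,\dots,r$, then $\|\sum_jg_j\|_{B^s_{pq}}\le C\|\beta\|_{\ell_q}$.

(iii) Multiplication by a fixed smooth cutoff is bounded on $B^s_{pq}$, and mollification is uniformly bounded. In particular, finite wavelet sums may serve as test functions when distances between measures are bounded below.

Let $p',q'$ be the conjugate exponents and set

$$
a_n=\Big\|\big(2^{-j\sigma}\min\{1,2^jn^{-1/2}\}\big)_{j\ge0}\Big\|_{\ell_{q'}},\qquad
b_n=n^{-1/2}\Big\|\big(2^{j(d/2-s)}\big)_{1\le2^{jd}\le n}\Big\|_{\ell_{q'}} .
$$

The order of $a_n$ is $n^{-\sigma/2}$, $n^{-1/2}(\log n)^{1/q'}$ or $n^{-1/2}$ according as $0<\sigma<1$, $\sigma=1$ or $\sigma>1$. The order of $b_n$ is $n^{-s/d}$, $n^{-1/2}(\log n)^{1/q'}$ or $n^{-1/2}$ according as $s<d/2$, $s=d/2$ or $s>d/2$. For $\sigma>0$ it therefore suffices to prove $R_n\asymp a_n+b_n$. Minimax risks are nonincreasing in $n$, so lower bounds need only be proved for large $n$.

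*Step 1: the modulus.* By (iii), for the upper bound the test functions may be assumed to vanish outside $[-1,2]^d$. Call this class $\Psi$. Only $O(2^{jd})$ wavelets are then involved at level $j$.

For $\nu\in\mathcal M$ the numbers $w_\lambda=\nu(\operatorname{supp}\varphi_{j\lambda})$ satisfy $w_\lambda\le C2^{-j}$ and $\sum_\lambda w_\lambda\le C$. Thus $\|w\|_{\ell_{p'}}\le C2^{-j/p}$, and Hölder's inequality gives

$$
\|\psi_j\|_*\le C\beta_j2^{-j\sigma},\qquad\|\nabla\psi_j\|_*\le C\beta_j2^{j(1-\sigma)} . \tag{6}
$$

Hence $\omega(\psi_j,h)\le C\beta_j2^{-j\sigma}\min\{1,2^jh\}$. Summing over $j$ gives $\omega(\Psi,n^{-1/2})\le Ca_n$.

*Step 2: the density risk.* Let $\nu_n$ be the empirical measure of a sample $Z_1,\dots,Z_n$ from $\nu\in\mathcal M$. Estimate $(\nu,\psi)$ by $\sum_{2^j\le\sqrt n}(\nu_n,\psi_j)$. By (6) the omitted levels contribute at most $Cn^{-\sigma/2}\le Ca_n$. By (i) the remaining error is at most $C\|(e_j)_{2^j\le\sqrt n}\|_{\ell_{q'}}$, where

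$$
e_j=2^{-j(s-d/p)}\|v_j\|_{\ell_{p'}},\qquad v_j=\big((\nu_n-\nu,\varphi_{j\lambda})\big)_\lambda .
$$

Fix $j$, and let $\zeta_i$ be the vector $(\varphi_{j\lambda}(Z_i))_\lambda$ minus its mean. These vectors are bounded in $\ell_2$, so

$$
n\|v_j\|_{\ell_2}^2\le C+\frac1n\sum_{i\ne i'}\langle\zeta_i,\zeta_{i'}\rangle .
$$

The last term has mean zero and variance at most $2E\langle\zeta_1,\zeta_2\rangle^2$. Centering in each argument is an orthogonal projection, and the uncentered inner product is bounded and vanishes unless $|Z_1-Z_2|\le C2^{-j}$. The marginal bound therefore makes this variance at most $C2^{-j}$. Summing the standard deviations over $j$ shows that

$$
S=\sup_j\|v_j\|_{\ell_2}\quad\text{satisfies}\quad ES^2\le C/n .
$$

If $p\le2$, then $e_j\le2^{-j(s-d/p)}S\le2^{j(1-\sigma)}S$. The expected error is then at most $Ca_n$.

Let $p>2$. Hölder's inequality gives $e_j\le C2^{j(d/2-s)}S$, so the levels with $2^{jd}\le n$ contribute at most $Cb_n$. For $n^{1/d}<2^j\le\sqrt n$, interpolate between $\|v_j\|_{\ell_1}\le C$ and $\|v_j\|_{\ell_2}\le S$ to obtain

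$$
Ee_j\le C2^{-j(s-d/p)}n^{-1/p}.
$$

If $s>d/p$, these terms sum to at most $Cn^{-s/d}\le Cb_n$. If $s\le d/p$, then $p<\infty$ and they sum to at most $Cn^{-\sigma/2-1/(2p)}\log n\le Ca_n$.

Thus $D_n\le C(a_n+b_n)$, and Theorem 1 gives the upper bound. Both lower bounds below use $Y\equiv1$ and test functions supported in $W_\eta$, so they also cover the last assertion of the theorem.

*Step 3: the lower bound $a_n$.* Use the family in the Example. Choose a smooth $\chi\ge0$ with integral $1$ and support in $[3/8,5/8]$. Choose a smooth $g$ supported in $[-2,2]^{d-1}$ with $g(z)=z_1$ for $|z|\le1$. For $0\le t<t+h\le\eta/8$ put

$$
\psi(u)=\chi(u_d)\sum_{32\le2^j\le1/h}\beta_j2^{-j\sigma}\,
g\big(2^j(u_1-u_d-t,\ u_2-u_d,\dots,u_{d-1}-u_d)\big).
$$

This function is supported in $W_\eta$. Its $j$-th term lives on a set of volume $O(2^{-j(d-1)})$, so (ii) gives $\|\psi\|_{B^s_{pq}}\le C\|\beta\|_{\ell_q}$.

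On $W_\eta$ the absolutely continuous parts of $m_t$ and $m_{t+h}$ coincide. The singular parts give

$$
(m_{t+h}-m_t,\psi)=\frac h2\sum_j\beta_j2^{j(1-\sigma)} .
$$

Optimizing over $\beta$ yields

$$
\|m_{t+h}-m_t\|_{\Psi^s_{pq}}\ge ch\,\Big\|\big(2^{j(1-\sigma)}\big)_{32\le2^j\le1/h}\Big\|_{\ell_{q'}} . \tag{7}
$$

Take $h$ to be a small multiple of $n^{-1/2}$ and apply the two-point bound. This gives $R_n\ge ca_n$ if $\sigma>0$, and $R_n\ge c$ if $\sigma\le0$.

*Step 4: the lower bound $b_n$.* Let $\Lambda_j$ index the level-$j$ wavelets that are supported in $[1/3,2/3]^d$ and have a mother wavelet factor in every coordinate. For $j$ at least some fixed $j_0$, $|\Lambda_j|\asymp2^{jd}$. Let $J=\{j\ge j_0:2^{jd}\le n\}$. For signs $\varepsilon_{j\lambda}$ define on $W$

$$
f_\varepsilon=1+\kappa n^{-1/2}\sum_{j\in J}2^{jd/2}\sum_{\lambda\in\Lambda_j}\varepsilon_{j\lambda}\varphi_{j\lambda}.
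$$

For a small constant $\kappa$ these are densities with values in $[1/2,3/2]$. Changing one sign gives a divergence of at most $8\kappa^2/n\le1/(2n)$. Since $d\ge2$, all marginals are uniform, and so $m=f_\varepsilon$.

Give $\varepsilon$ the uniform prior. For any estimator $\hat m$, let $f_{\hat\varepsilon}$ be the nearest member of the family in the norm under consideration. Then $\mu=f_\varepsilon-f_{\hat\varepsilon}$ has norm at most twice the loss of $\hat m$. As in Assouad's lemma, each sign is wrong with probability at least $1/4$. The fraction $\pi_j$ of wrong signs at level $j$ thus has $E\pi_j\ge1/4$.

Put $g_j=\frac12\sum_\lambda(\varepsilon_{j\lambda}-\hat\varepsilon_{j\lambda})\varphi_{j\lambda}$. By orthogonality,

$$
(\mu,g_j)\ge c\,n^{-1/2}2^{jd/2}\pi_j . \tag{8}
$$

For deterministic $\beta_j\ge0$, the function $\sum_{j\in J}\beta_j2^{-js}g_j$ has Besov norm at most $C\|\beta\|_{\ell_q}$ by (i). Test $\mu$ against it, take expectations in (8), and optimize over $\beta$. This gives $R_n\ge cb_n$. $\blacksquare$

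**Proof of Theorem 3.**

*(a)* Write $h=h_n$, so that $n^{-1/2}\le h\le1$. Put $\psi_1=\psi*K_h$ and $\psi_2=\psi_1*K_h$. Let $U_i$ be the unobserved value of $U$ for the $i$-th observation, and let $m_n$ put mass $Y_i/n$ at each $U_i$. Then

$$
(\hat m-m,\psi)=\frac1n\sum_iY_i\big[\psi_2(\hat U_i)-\psi_2(U_i)\big]+(m_n-m,\psi_2)+(m,\psi_2-\psi). \tag{9}
$$

The last term is at most $C\omega(\psi,h)$ in absolute value.

For the first term, let $\Delta=\max_k\sup|\hat F_k-F_k|$, computed from the full sample. Given the data, draw $I$ uniformly from $\{1,\dots,n\}$ and, independently, $\zeta$ from the density $K_h*K_h$. The vectors $\hat U_I+\zeta$ and $U_I+\zeta$ differ by at most $\Delta$. In each coordinate, an interval of length $4h$ contains a fraction at most $4h+1/n$ of the $\hat U_i$ and at most $4h+2\Delta$ of the $U_i$. Both vectors therefore have marginal densities at most $C(1+\Delta/h)$. By the Lemma and (2), the first term is at most $C(1+\Delta/h)^2\omega(\psi,h)$ in absolute value, and $E(1+\Delta/h)^2\le C$.

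For the middle term, let $\Gamma(z)=c_dz/|z|_2^d$ be the gradient of the fundamental solution of the Laplacian, and let $\Gamma_h=\Gamma*K_h$. Then

$$
|\Gamma_h(z)|\le C(|z|+h)^{1-d},\qquad|\nabla\Gamma_h|\le Ch^{-d},\qquad
\psi_2(u)=\int\Gamma_h(u-x)\cdot\nabla\psi_1(x)\,dx .
$$

With $B=[-1,2]^d$ and $v(x)=\int\Gamma_h(u-x)\,d(m_n-m)(u)$, it follows that $(m_n-m,\psi_2)=\int_Bv\cdot\nabla\psi_1$. Define

$$
T_{k,a}=\int_{B\cap\{x_k=a\}}|v|,\qquad T=\max_k\sup_{-1\le a\le2}T_{k,a},
$$

where for $d=1$ the integral means $|v(a)|$. The measure $|v|\,dx$ on $B$ has marginal densities at most $T$ and mass at most $3T$. By (3) and (4),

$$
|(m_n-m,\psi_2)|\le C\,(T/h)\,\omega(\psi,h).
$$

Neither $\Delta$ nor $T$ depends on $\psi$, so it remains to show that $ET\le Ch$.

For $d=1$, $\Gamma$ is half the sign function. Hence $T\le C\sup_a|(m_n-m)((-\infty,a])|$. This has expectation at most $Cn^{-1/2}$ by the maximal inequality for the bounded VC class of functions $y1(u\le a)$.

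For $d\ge2$, bound the variance of $v(x)$ by a second moment and integrate over the hyperplane. Since the $k$-th coordinate of $U$ is uniform,

$$
(ET_{k,a})^2\le C\int_{B\cap\{x_k=a\}}E|v|^2\le\frac Cn\int_0^1(|w-a|+h)^{1-d}\,dw\le Ch^2 .
$$

The last inequality holds by the choice of $h_n$, because the integral is $O(\log(2/h))$ for $d=2$ and $O(h^{2-d})$ for $d\ge3$.

Next, $T_{k,a}$ is the $L_1$ norm of an average of independent, identically distributed, centered random elements $\zeta_i$. For $u\in W$,

$$
\int_{B\cap\{x_k=a\}}|\Gamma_h(u-x)|\le C\log\frac{C}{|u_k-a|+h},
$$

so $\|\zeta_i\|\le C\log n$ and $E\|\zeta_i\|^2\le C$. As in Yurinskii (1976), the Doob martingale of $\|\sum_i\zeta_i\|$ has increments bounded in absolute value by $\|\zeta_i\|+E\|\zeta_i\|$. Bernstein's inequality for martingales gives, for $z>0$,

$$
P(T_{k,a}>ET_{k,a}+z)\le\exp\Big(-\frac{cnz^2}{1+z\log n}\Big).
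$$

The map $a\mapsto T_{k,a}$ has Lipschitz constant at most $Ch^{-d}\le Cn$. A union bound over a grid of mesh $n^{-2}$ now yields

$$
ET\le Ch+C\sqrt{\log n/n}+C(\log n)^2/n\le Ch .
$$

*(b)* The upper bound follows from (a), since $\omega(\Psi_{\rm Lip},h)\le Ch$. For $d=1$ the lower bound follows from Theorem 1.

For $d\ge2$ use the family and notation of Step 4 in the proof of Theorem 2, with the nearest member taken in the norm $\|\cdot\|_{\Psi_{\rm Lip}}$. If $d\ge3$, take the largest $j\in J$. The function $2^{-j}g_j$ has bounded Lipschitz constant, and (8) gives $E\|\mu\|_{\Psi_{\rm Lip}}\ge cn^{-1/d}$.

If $d=2$, let $N=|J|\asymp\log n$ and $g=N^{-1/2}\sum_{j\in J}2^{-j}g_j$. By (8),

$$
E(\mu,g)\ge c\sqrt{N/n}.
$$

Write $\|\cdot\|_{1,p}$ for the first-order $L_p$ Sobolev norm. For $1<p<\infty$, the norm $\|\sum c_{j\lambda}\varphi_{j\lambda}\|_{1,p}$ is equivalent to the $L_p$ norm of $(\sum4^jc_{j\lambda}^2 1_{j\lambda})^{1/2}$, where $1_{j\lambda}$ is the indicator of the corresponding dyadic cube (Meyer, 1992, Chapter 6). This gives $\|g\|_{1,4}\le C$. With $p=2$ and the Cauchy–Schwarz inequality it also gives

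$$
|(\mu,\chi)|\le C\sqrt{N/n}\,\|\chi\|_{1,2}\qquad\text{for all }\chi .
$$

By Lipschitz truncation (Acerbi and Fusco, 1988), for every $L>0$ there is a function $g_L$ with $\|g_L\|_{1,\infty}\le CL$ that differs from $g$ on a set of measure at most $CL^{-4}\|g\|_{1,4}^4$. Multiply $g_L$ by a fixed cutoff that equals $1$ on $[1/3,2/3]^2$ and is supported in $W_\eta$. Both properties are preserved, and Hölder's inequality gives $\|g-g_L\|_{1,2}\le C/L$. Consequently

$$
E\|\mu\|_{\Psi_{\rm Lip}}\ge\frac{E(\mu,g_L)}{CL}\ge\frac1{CL}\Big(c-\frac CL\Big)\sqrt{N/n}.
$$

A large fixed $L$ completes the proof. $\blacksquare$
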